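# On the worst-case rate of the primal–dual hybrid gradient method for total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal–dual hybrid gradient (PDHG) method of Zhu and Chan converges with its original steplengths. In experiments it keeps pace with accelerated methods, whose mean square error is $O(1/k^2)$. We prove that it has no such guarantee. For isotropic Total Variation denoising with a quadratic data term, the original steplengths and the standard starting point, the worst-case mean square error over all images and image sizes is of exact order $1/k$. No convex combination of the iterates does better. The cause is an oscillation of period three in the dual iterates, which is possible for regular steplength sequences whose product has a limit larger than $3/8$; for Zhu and Chan the limit is $1/2$. The oscillation can last forever, so the duality gap need not tend to zero. This happens from the standard starting point with periodic boundary conditions, and from a suitable starting point with Neumann conditions. The dual iterates of the explicit scheme for Poisson denoising can also oscillate, in the periodic case and from a suitable starting point. On the positive side, for almost every fixed image with the quadratic data term, the squared error is $O(1/k^2)$ with an image-dependent constant. Replacing the dual projection by a reflection gives a uniform $O(1/k^2)$ bound for a two-point average of the iterates, with the original steplengths.

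**Keywords** Convex optimization · Primal–Dual Hybrid Gradient method · Total Variation · Steplength selection · Lower complexity bounds

## 1 Introduction

In the model of Rudin, Osher and Fatemi [18], a noisy image $g\in\mathbb R^n$ is restored by minimizing

$$f(x)=\frac12\|x-g\|^2+\beta\sum_{i=1}^n\|A_ix\|,\tag{1}$$

where $A_ix\in\mathbb R^2$ is the discrete gradient at the pixel $i$ and $\beta>0$. The sum is the Total Variation (TV) of $x$. Let $A$ be the matrix with blocks $A_i$, let $Y=\{y:\|y_i\|\le\beta\text{ for all }i\}$, and let $P_Y$ be the projection onto $Y$. The PDHG method of Zhu and Chan [21] is the iteration

$$y^{k+1}=P_Y(y^k+\tau_kAx^k),\tag{2}$$

$$x^{k+1}=x^k-\theta_k(x^k-g+A^Ty^{k+1}),\tag{3}$$

with the steplengths

$$\tau_k=0.2+0.08k,\qquad \theta_k=\frac1{\tau_k}\Big(0.5-\frac5{15+k}\Big).\tag{4}$$

We call $x^0=g$, $y^0=0$ the *standard starting point*.

Esser, Zhang and Chan [9] proved convergence under restrictions on the steplengths that (4) does not satisfy. Bonettini and Ruggiero [4] proved that the primal iterates converge for (4), by viewing the scheme as an $\varepsilon$-subgradient method, and extended it to Poisson and impulse noise. Their argument needs no relation between $\tau_k\theta_k$ and $\|A\|$. It gives no rate, and it does not address the dual iterates.

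A subgradient argument suggests a squared error of order $1/k$. The accelerated methods of Beck and Teboulle [3] and of Chambolle and Pock [5] guarantee

$$\|x^k-x^*\|^2\le C\,n\beta^2/k^2\tag{5}$$

from the standard starting point, where $x^*$ minimizes (1). Yet in the comparison carried out in [5], the method (2)–(4) is among the fastest. This raises the question whether it also satisfies (5).

The related results known to us concern other regimes. With constant steplengths, the scheme can fail on problems without strong convexity [11,12]. It converges under strong convexity if the steps are restricted [12], and it has an $O(1/k)$ ergodic rate on matrix games for suitable constant steps [15]. The results of [19] require a positive extrapolation parameter.

We answer the question in the negative. Our contributions are the following.

- For (2)–(4) with the standard starting point, the supremum of $\|x^k-x^*\|^2/(n\beta^2)$ over all images and sizes lies between $c/k$ and $C/k$ (Theorems 1 and 4). Thus the $\varepsilon$-subgradient interpretation gives the exact worst-case rate. The lower bound holds for all convex combinations of the iterates. It extends, with $1/\tau_k$ in place of $1/k$, to all steplengths that satisfy assumptions A1–A3 below and $\lim\tau_k\theta_k>3/8$.
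- The dual iterates need not converge, and the duality gap, used as a stopping test in [21], can stay bounded away from zero. For (4), this occurs on a checkerboard with periodic boundary conditions from the standard starting point. With Neumann conditions it occurs on a $4\times4$ image from a suitable starting point (Theorems 3 and 4).
- For three of the steplength choices used in [4] for Poisson denoising, the dual iterates also fail to converge on a periodic checkerboard, from a suitable starting point (Theorem 5).
- For almost every fixed $g$, the method (2)–(4) satisfies $\|x^k-x^*\|^2=O(1/k^2)$, with a constant depending on $g$ (Theorem 2). If the projection in (2) is replaced by a reflection, a two-point average of the iterates satisfies (5) with the steplengths (4) (Theorem 6).

The image behind the lower bound is a checkerboard plus a faint, slowly varying wave. The checkerboard drives the dual variable into a cycle in which, at two steps out of three, all pixels are projected simultaneously. Each such projection erases the dual information accumulated about the wave, so the wave survives for a long time.

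Cycles have been used before to show that the heavy-ball method does not accelerate [10,13], and that idea is an antecedent of ours. In those works the parameters are constant and the objective is built to support the cycle. Here the functional, the varying steplengths and the starting point are all prescribed.

Section 2 collects the assumptions and constructs the cycle. Section 3 contains the results that do not depend on the structure of the discrete gradient. The lower bound for TV denoising and the Poisson example are in Section 4, and the reflected scheme is in Section 5.

## 2 Definitions and preliminary results

Images have $N\times N$ pixels, and $n=N^2$. The vector $A_ix$ consists of the two forward differences at the pixel $i$. A difference that leaves the grid is set to zero (Neumann conditions) or wraps around (periodic conditions). In both cases $\|A\|^2\le8$, and in the Neumann case $\|A\|^2=8\cos^2(\pi/2N)$.

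The dual function is $D(y)=\frac12\|g\|^2-\frac12\|g-A^Ty\|^2$. A pair $(x^*,y^*)$ with $y^*\in Y$ is a primal–dual solution if and only if

$$x^*=g-A^Ty^*,\qquad \langle A_ix^*,y_i^*\rangle=\beta\|A_ix^*\|\quad\text{for all }i.$$

In particular, if $g=A^Ty^*$ with $y^*\in Y$, then $x^*=0$. Expanding the squares gives, for all $x$ and all $y\in Y$,

$$f(x)-f(x^*)=\frac12\|x-x^*\|^2+\sum_i\big(\beta\|A_ix\|-\langle A_ix,y_i^*\rangle\big),\tag{6}$$

$$f(x)-D(y)\ge\frac12\|x-x^*\|^2+\frac12\|A^T(y-y^*)\|^2.\tag{7}$$

We write $e^k=x^k-x^*$ and $u^k=y^k-y^*$. Then (3) becomes

$$e^{k+1}=(1-\theta_k)e^k-\theta_kA^Tu^{k+1}.\tag{8}$$

The steplengths are assumed to satisfy:

**A1** $0<\theta_k<1$, and $\tau_k$ is positive, nondecreasing and unbounded;

**A2** $\tau_k\theta_k\to\eta\in(0,\infty)$;

**A3** $\limsup_k(\tau_{k+1}-\tau_k)<\eta$.

These imply $\theta_k\to0$, $\tau_k=O(k)$, $\sum\theta_k=\infty$ and $\tau_{k+1}/\tau_k\to1$. The sequences (4) satisfy A1–A3 with $\eta=1/2$.

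Our notation differs from that of [4] in two ways. There the dual discs have radius one, so our $\tau_k$ is $\beta^2$ times theirs. Also, for the problem (1), their implicit primal step of length $\theta$ equals the step (3) of length $\theta/(1+\theta)$.

The first lemma is a pixelwise form of [4, Lemma 1].

**Lemma 1** *If $y^k\in Y$, then $\langle A_ix^k,y_i^{k+1}\rangle\ge\beta\|A_ix^k\|-\beta^2/\tau_k$ for every $i$.*

*Proof.* For $\|w\|\le\beta$, the variational inequality of the projection gives

$$\tau_k\langle A_ix^k,w-y_i^{k+1}\rangle\le\langle y_i^{k+1}-y_i^k,w-y_i^{k+1}\rangle\le\tfrac14\|w-y_i^k\|^2\le\beta^2.$$

Take the maximum over $w$. □

**Lemma 2** *Under A1–A3, we have $\tau_{k+1}(1-\theta_k)\le\tau_k$ for large $k$. If $M\ge0$ and a nonnegative sequence satisfies $r_{k+1}\le(1-\theta_k)r_k+M\theta_k/\tau_k$ for all $k$, then $r_k\le C(r_0+M)/\tau_k$, where $C$ depends only on the steplengths.*

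*Proof.* There are $\nu\in(0,1)$ and $k_1$ such that $\tau_{k+1}\le(1+(1-\nu)\theta_k)\tau_k$ for $k\ge k_1$. For these $k$ we have $\tau_{k+1}(1-\theta_k)\le(1-\nu\theta_k)\tau_k$ and $\tau_{k+1}\le2\tau_k$. Hence

$$\tau_{k+1}r_{k+1}\le(1-\nu\theta_k)\tau_kr_k+2M\theta_k,$$

so $\tau_kr_k\le\max\{\tau_{k_1}r_{k_1},2M/\nu\}$. For $k\le k_1$, use $r_k\le r_0+k_1M/\tau_0$. □

### 2.1 A cycle of period three

Our examples reduce to the scalar recursion

$$z_{k+1}=\min\{1,z_k+v_k\},\qquad v_{k+1}=\alpha_kv_k-\rho_kz_{k+1}.\tag{9}$$

If $\alpha_k\equiv1$ and $\rho_k\equiv\rho>3$, it has the periodic orbit

$$(z,v)=(1,-3)\ \to\ (-2,\,2\rho-3)\ \to\ (1,\,\rho-3)\ \to\ (1,-3).\tag{10}$$

Along this orbit, $z+v$ takes the values $-2$, $2\rho-5$ and $\rho-2$. The minimum in (9) is therefore inactive at the first step and strictly active at the other two. The orbit persists when the coefficients vary.

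**Lemma 3** *Let $\alpha_k,\rho_k>0$, with $\alpha_k\to1$ and $\rho_k\to\rho>3$. There is a sequence $V_m\to-3$ such that the following holds for every large $m$. We have $V_m+\rho_{m-1}>0$, and the solution of (9) with $(z_m,v_m)=(1,V_m)$ satisfies*

$$-3\le z_k+v_k\le-1,\qquad z_{k+1}+v_{k+1}\ge\frac{\rho-1}2,\qquad z_{k+2}+v_{k+2}\ge\frac{\rho-1}2\tag{11}$$

*for $k=m,m+3,m+6,\dots$. Moreover, this solution converges to the cycle (10).*

*Proof.* Suppose that $z_k=1$, and that the minimum is inactive at step $k$ and active at steps $k+1$ and $k+2$. Then

$$z_{k+1}=1+v_k,\qquad z_{k+2}=z_{k+3}=1,$$

$$v_{k+1}=(\alpha_k-\rho_k)v_k-\rho_k,\qquad v_{k+2}=\alpha_{k+1}v_{k+1}-\rho_{k+1},\qquad v_{k+3}=\mu_kv_k+\nu_k,$$

where

$$\mu_k=\alpha_{k+2}\alpha_{k+1}(\alpha_k-\rho_k)\to1-\rho,\qquad \nu_k=-\alpha_{k+2}\alpha_{k+1}\rho_k-\alpha_{k+2}\rho_{k+1}-\rho_{k+2}\to-3\rho.$$

For large $k$ we have $|\mu_k|\ge2$, so we can define

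$$V_k=-\sum_{j\ge0}\frac{\nu_{k+3j}}{\mu_k\mu_{k+3}\cdots\mu_{k+3j}}.$$

Then $V_{k+3}=\mu_kV_k+\nu_k$. By dominated convergence, $V_k\to3\rho\sum_{j\ge1}(1-\rho)^{-j}=-3$.

With $v_k=V_k$, the three states given by the formulas above tend to those in (10) as $k\to\infty$. Since $2\rho-5>\rho-2>(\rho-1)/2>1$, the inequalities (11) hold for all large $k$. They imply that the minimum is active exactly where we supposed it to be. The claims follow by induction, and $V_m+\rho_{m-1}\to\rho-3>0$. □

## 3 The primal–dual scheme

The theorems of this section use no property of $A$ other than $\|A\|^2\le8$.

### 3.1 Upper bounds

The first estimate follows the classical argument for subgradient methods on strongly convex functions; see [16].

**Theorem 1** *Assume A1–A3. For every $x^0$ and every $y^0\in Y$,*

$$\|x^k-x^*\|^2\le C\,\frac{\|x^0-x^*\|^2+n\beta^2}{\tau_k},$$

*where $C$ depends only on the steplengths. For the standard starting point, $\|x^0-x^*\|^2\le8n\beta^2$.*

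*Proof.* By Lemma 1 and the optimality conditions,

$$\langle Ae^k,u^{k+1}\rangle=\langle Ax^k,y^{k+1}-y^*\rangle+\langle Ax^*,y^*-y^{k+1}\rangle\ge-n\beta^2/\tau_k.$$

Also $\|A^Tu^{k+1}\|^2\le32n\beta^2$. Squaring (8) gives

$$\|e^{k+1}\|^2\le(1-\theta_k)\|e^k\|^2+n\beta^2(2+32\tau_k\theta_k)\,\theta_k/\tau_k,$$

and Lemma 2 applies. The last claim follows from $g-x^*=A^Ty^*$. □

On a fixed, generic image the asymptotic rate is better. Comparable results for Frank–Wolfe methods with prescribed steps over polytopes appear in [1,20].

**Theorem 2** *Assume A1–A3. For Lebesgue almost every $g$, and for every $x^0$ and $y^0\in Y$, we have $\|x^k-x^*\|=O(1/\tau_k)$. The constant depends on the problem and on the starting point.*

*Proof.* We use the following theorem of Drusvyatskiy and Lewis [8]. If $h$ is proper and convex on $\mathbb R^n$, then for almost every $g$, any minimizer $x$ of $h-\langle g,\cdot\rangle$ satisfies $g\in\operatorname{ri}\partial h(x)$.

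Apply it to $h(x)=\frac12\|x\|^2+\beta\sum\|A_ix\|$, and put $S=\{i:A_ix^*=0\}$. Linear maps preserve relative interiors [17, Theorem 6.6]. Hence, for almost every $g$, there is a dual solution with $\|y_i^*\|<\beta$ for all $i\in S$. Fix such a solution.

Let $\Pi$ be the orthogonal projector onto $\mathcal M=\{x:A_ix=0\text{ for }i\in S\}$. Write $e_\parallel=\Pi e$ and $e_\perp=e-\Pi e$. By Theorem 1, $e^k\to0$. With $\psi(w)=\beta w/\|w\|$, we therefore have, for $i\notin S$ and large $k$,

$$y_i^{k+1}=\psi(A_ix^k+y_i^k/\tau_k),\qquad y_i^*=\psi(A_ix^*).\tag{12}$$

In particular, $u_i^{k+1}\to0$ for $i\notin S$.

*The normal component.* For $i\in S$ we have $A_ie_\perp^k=A_ix^k$, and Lemma 1 gives

$$\langle A_ie_\perp^k,u_i^{k+1}\rangle\ge(\beta-\|y_i^*\|)\|A_ie_\perp^k\|-\beta^2/\tau_k.$$

The expression $\sum_{i\in S}\|A_ie\|$ is a norm on $\mathcal M^\perp$, and the terms with $i\notin S$ are $o(1)\|e_\perp^k\|$. Thus $\langle Ae_\perp^k,u^{k+1}\rangle\ge c\|e_\perp^k\|-C/\tau_k$ for large $k$. By (8),

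$$\|e_\perp^{k+1}\|^2\le(1-\theta_k)^2\|e_\perp^k\|^2-2\theta_k(1-\theta_k)\big(c\|e_\perp^k\|-C/\tau_k\big)+C\theta_k^2.$$

There is a constant $R$ such that, for large $k$, the last two terms have a nonpositive sum whenever $\tau_k\|e_\perp^k\|\ge R$. In that case $\tau_{k+1}\|e_\perp^{k+1}\|\le\tau_k\|e_\perp^k\|$, by Lemma 2. Otherwise (8) gives $\|e_\perp^{k+1}\|\le R/\tau_k+C\theta_k$. Hence $\|e_\perp^k\|=O(1/\tau_k)$.

*The tangential component.* On $\mathcal M$, the function

$$\varphi(e)=\sum_{i\notin S}\big(\beta\|A_i(x^*+e)\|-\langle y_i^*,A_ie\rangle\big)$$

is convex and smooth near $0$, with $\nabla\varphi(0)=0$. Since $\Pi A_i^T=0$ for $i\in S$, formula (12) and the bound on $e_\perp^k$ give

$$\Pi A^Tu^{k+1}=\nabla\varphi(e_\parallel^k)+O(1/\tau_k)=H_ke_\parallel^k+O(1/\tau_k).$$

Here $H_k$ is the mean Hessian of $\varphi$ on the segment $[0,e_\parallel^k]$. It is positive semidefinite and bounded. For large $k$, (8) now yields

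$$\|e_\parallel^{k+1}\|\le(1-\theta_k)\|e_\parallel^k\|+C\theta_k/\tau_k.$$

After enlarging $C$, this holds for all $k$, and Lemma 2 completes the proof. □

### 3.2 Nonconvergence of the dual iterates

**Theorem 3** *Assume A1–A3 and $\eta\|A\|^2>3$. For every $\beta>0$ there are $g$, $x^0$ and $y^0\in Y$ such that:*

*(i) the sequence $y^k$ does not converge, and $\inf_k\big(f(x^k)-D(y^k)\big)>0$;*

*(ii) for large $k$, both $\|x^k-x^*\|$ and $f(x^k)-f(x^*)$ lie between two positive multiples of $1/\tau_k$.*

*Proof.* Let $\phi$ be a unit eigenvector of $A^TA$ with eigenvalue $s=\|A\|^2$, and let $p=A\phi$. Put $\hat y_i=\beta p_i/\|p_i\|$ if $p_i\neq0$, and $\hat y_i=0$ otherwise. Choose $\varepsilon>0$ with $4\varepsilon\max_i\|p_i\|\le\beta$, and set

$$y^*=\hat y-\varepsilon p,\qquad g=A^Ty^*.$$

Then $x^*=0$. Each $\hat y_i$ is parallel to $p_i$, so

$$P_Y(y^*+t\varepsilon p)=y^*+\min\{1,t\}\,\varepsilon p\qquad\text{for }t\ge-3.\tag{13}$$

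Consider the vectors

$$y^k=y^*+\varepsilon z_kp,\qquad x^k=\varepsilon v_k\phi/\tau_k.$$

By (8) and (13), they satisfy (2)–(3) provided that $z_k+v_k\ge-3$ and $(z_k,v_k)$ solves (9) with

$$\alpha_k=(1-\theta_k)\tau_{k+1}/\tau_k,\qquad\rho_k=s\,\tau_{k+1}\theta_k.\tag{14}$$

Here $\alpha_k\to1$ and $\rho_k\to\rho=\eta s>3$.

For $k\ge m$, take the solution of Lemma 3. For $k=m-1,\dots,0$, put $z_k=1$ and $v_k=(v_{k+1}+\rho_k)/\alpha_k$. These $v_k$ are positive, because $V_m+\rho_{m-1}>0$. Thus (9) holds for all $k\ge0$.

The sequence $z_k$ has the cluster points $1$ and $-2$, and $|z_k|\ge1$ for every $k$. By (7), the duality gap is always at least $\varepsilon^2s^2/2$. This proves (i).

The cluster points of $|v_k|$ are $3$, $2\rho-3$ and $\rho-3$, which gives the claim on $\|x^k-x^*\|$. If $p_i\ne0$, then $\|y_i^*\|=\beta-\varepsilon\|p_i\|$. The sum in (6) is therefore at least $\varepsilon^2s|v_k|/\tau_k$, and it is at most a constant times $\|x^k\|$. This proves (ii). □

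**Remark.** For the steplengths (4) and Neumann conditions, the hypothesis reads $4\cos^2(\pi/2N)>3$. It holds for every $N\ge4$.

## 4 Applications to Total Variation denoising

### 4.1 Gaussian noise

We first show that the cycle can be reached from the standard starting point. Let $\operatorname{clip}$ denote the projection onto $[-1,1]$. On a checkerboard, the method reduces to the recursion

$$t_k=a_k+8\tau_k(a-\bar a_k),\qquad a_{k+1}=\operatorname{clip}(t_k),\qquad\bar a_{k+1}=(1-\theta_k)\bar a_k+\theta_ka_{k+1},\tag{15}$$

with $a_0=\bar a_0=0$. The parameter $a$ is the contrast of the checkerboard.

**Lemma 4** *Assume A1–A3 with $\eta>3/8$. There are $\varepsilon\in(0,1/4)$, $\gamma>0$ and an integer $J$, depending only on the steplengths, such that (15) with $a=1-\varepsilon$ has the following properties:*

*(i) for every $k$, either $t_k\ge1+\gamma$ or $0\le t_k\le1-\gamma$;*

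*(ii) the second alternative holds for at most $J$ consecutive indices;*

*(iii) $|a_k-a|+|\bar a_k-a|\ge\gamma$ for every $k$;*

*(iv) from some index $m$ on, the quantities $z_k=(a_k-a)/\varepsilon$ and $v_k=8\tau_k(a-\bar a_k)/\varepsilon$ form the solution in Lemma 3, with the coefficients (14) for $s=8$.*

*Proof.* *The first steps.* Let $c_k,\bar c_k$ solve (15) with $a=1$ and without clipping. As long as $c_0,\dots,c_k\le1$, induction gives $0\le\bar c_k\le c_k$, $\bar c_k<1$ and $c_{k+1}>c_k$. If in addition $8\tau_k>1$, then $c_{k+1}>c_k+1-\bar c_k\ge1$. So there is a first index $j$ with $c_j>1$.

Let $a=1-\varepsilon$, with $\varepsilon$ so small that $ac_j>1$. Then $(a_k,\bar a_k)=(ac_k,a\bar c_k)$ for $k<j$, and $t_{j-1}>1$. Hence $a_j=1$ and

$$1-\bar a_j=q_0+q_1\varepsilon,\qquad q_0=(1-\theta_{j-1})(1-\bar c_{j-1})>0,\qquad q_1=(1-\theta_{j-1})\bar c_{j-1}.$$

*The saturated phase.* For $k\ge j$, define

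$$\pi_k=\prod_{i=j}^{k-1}(1-\theta_i),\qquad\hat a_k=1-\pi_k(q_0+q_1\varepsilon).$$

The sequence $\hat a_k$ is increasing. As long as $\hat a_k<a$, we have $t_k>1$, $a_{k+1}=1$ and $\bar a_{k+1}=\hat a_{k+1}$.

For a large index $m$, choose

$$\varepsilon=\frac{\pi_mq_0}{1+V_m/(8\tau_m)-\pi_mq_1}.$$

Since $\sum\theta_k=\infty$, we have $\pi_m\to0$. So $\varepsilon$ is positive and as small as required once $m$ is large. By construction, $8\tau_m(a-\hat a_m)/\varepsilon=V_m$. The recursion for $\hat a_k$ then gives

$$8\tau_{m-1}(a-\hat a_{m-1})/\varepsilon=(V_m+\rho_{m-1})/\alpha_{m-1}>0.$$

Thus $\hat a_k<a$ for $j\le k<m$, and $(z_m,v_m)=(1,V_m)$.

*The cycle.* We have $t_k=a+\varepsilon(z_k+v_k)$. Hence (15) is equivalent to (9) as long as $t_k\ge-1$. Along the solution of Lemma 3, $t_k\ge1-4\varepsilon>0$. This proves (iv).

For $k\ge m$, properties (i)–(iii) follow from (11) and $|z_k|\ge1$. For the finitely many $k<m$, we have shown that $t_k\ge0$, $t_k\ne1$ and $\bar a_k<a$. It remains to take $\gamma$ small enough and $J\ge j$. □

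The next theorem is our main result.

**Theorem 4** *Assume A1–A3 with $\eta>3/8$, and use Neumann or periodic boundary conditions. There are $c,C_0>0$, depending only on the steplengths, with the following property. For every $\beta>0$, $K\ge1$ and $N\ge C_0K$, there is an image $g$ with $\|g\|_\infty\le4\beta$ for which the iterates from the standard starting point satisfy:*

*(i) $\|\hat x-x^*\|^2\ge c\,n\beta^2/\tau_K$ for every convex combination $\hat x$ of $x^0,\dots,x^K$;*

*(ii) $f(x^k)-D(y^k)\ge c\,n\beta^2$ for all $k\le K$.*

*Moreover, for periodic conditions and any even $N$, the conclusions of Theorem 3 hold from the standard starting point when $g$ is a suitable multiple of the checkerboard.*

*Proof.* Multiplying $g$ and $\beta$ by the same factor multiplies all the iterates by it, so we take $\beta=1$. From the standard starting point, (3) gives

$$x^k=g-A^T\bar y^k,\qquad\text{where }\bar y^0=0,\quad\bar y^{k+1}=(1-\theta_k)\bar y^k+\theta_ky^{k+1}.\tag{16}$$

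*Reduction to one dimension.* We first run the iteration on the infinite grid. For the pixel $i=(i_1,i_2)$, put $l=i_1+i_2$. Suppose that $x_i=\xi(l)$ and $y_i=w(l)(1,1)/\sqrt2$. Then

$$A_ix=(B\xi)(l)\,(1,1)/\sqrt2,\qquad(A^Ty)_i=(B^Tw)(l),$$

where

$$(B\xi)(l)=\sqrt2\,\big(\xi(l+1)-\xi(l)\big),\qquad(B^Tw)(l)=\sqrt2\,\big(w(l-1)-w(l)\big).$$

On such fields, $P_Y$ clips $w$. For data of the form $g=B^Tw^*$, the method therefore becomes

$$w^{k+1}=\operatorname{clip}\big(w^k+\tau_kBB^T(w^*-\bar w^k)\big),\qquad x^k=B^T(w^*-\bar w^k),\tag{17}$$

with $\bar w^k$ averaged as in (16). The operator $BB^T$ has the eigenvalue $8$ on $(-1)^l$ and the eigenvalue $8\sin^2(\kappa/2)$ on $\sin\kappa l$.

*The image.* Take $\varepsilon,\gamma,J$ and $a$ from Lemma 4. Enlarge $J$ so that $2(J+1)\tau_0\ge1$, and put

$$\delta=\min\{\varepsilon,\gamma\},\qquad s=\frac1{2(J+1)\tau_K}\le1.$$

Define $\kappa\in(0,\pi/2)$ by $8\sin^2(\kappa/2)=s$, and let

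$$w^*(l)=a(-1)^l+\delta\sin\kappa l.$$

Then $|w^*|\le1$.

*The iterates.* We claim that, for $k\le K$,

$$w^k=a_k(-1)^l+\delta b_k\sin\kappa l,\qquad\bar w^k=\bar a_k(-1)^l+\delta\bar b_k\sin\kappa l,\qquad0\le b_k,\bar b_k\le\tfrac12.\tag{18}$$

Here $b_0=\bar b_0=0$, $\bar b_{k+1}=(1-\theta_k)\bar b_k+\theta_kb_{k+1}$, and

$$\tilde b_k=b_k+s\tau_k(1-\bar b_k),\qquad b_{k+1}=\begin{cases}0&\text{if }t_k>1,\\ \tilde b_k&\text{if }t_k<1.\end{cases}$$

Suppose that the claim holds up to the index $k$. At each step $b$ is either reset to zero or increased by at most $s\tau_K$. By Lemma 4(ii),

$$0\le\tilde b_k\le(J+1)s\tau_K=\tfrac12.$$

The argument of $\operatorname{clip}$ in (17) is $t_k(-1)^l+\delta\tilde b_k\sin\kappa l$, and its second term is at most $\gamma/2$ in absolute value. By Lemma 4(i), either every entry is clipped to $(-1)^l$, or no entry is clipped. This proves (18) at the index $k+1$.

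Applying $B^T$, we obtain

$$x^k(l)=-2\sqrt2\,(a-\bar a_k)(-1)^l-\delta\sqrt s\,(1-\bar b_k)\cos\kappa\big(l-\tfrac12\big).\tag{19}$$

The function $B^T(w^*-w^k)$ has the same form, with $a_k,b_k$ in place of $\bar a_k,\bar b_k$.

*The finite grid.* On the $N\times N$ grid, set $y_i^*=w^*(l)(1,1)/\sqrt2$ and $g=A^Ty^*$. Then $\|g\|_\infty\le4$ and $x^*=0$. The image $g$ agrees with the infinite-grid data for $2\le i_1,i_2\le N-1$.

One iteration transmits information by at most one pixel in each coordinate. By induction, $x^k$, $y^k$ and $A^Ty^k$ agree with their infinite-grid versions for $k+2\le i_1,i_2\le N-k-1$. Thus the formulas above hold for all $k\le K$ on a square of side $M=N-2K-2$. Since $\tau_K=O(K)$, we can choose $C_0$ so that $M\ge N/2$ and $M-1\ge4/\sqrt s$.

*Proof of (i).* By (18) and (19), on the inner square a convex combination of the iterates has the form

$$\hat x(l)=P(-1)^l+Q\cos\kappa\big(l-\tfrac12\big),\qquad|Q|\ge\delta\sqrt s/2.$$

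We have $\hat x(l)+\hat x(l+1)=2Q\cos(\kappa/2)\cos\kappa l$ and $\cos^2(\kappa/2)\ge1/2$. Hence

$$\hat x(l)^2+\hat x(l+1)^2\ge Q^2\cos^2\kappa l.$$

Since $\sin\kappa\ge\sqrt s/2$, the sum of $\cos^2\kappa l$ over $M-1$ consecutive integers is at least

$$\frac{M-1}2-\frac1{2\sin\kappa}\ge\frac{M-1}4.$$

Now sum over the adjacent pairs in each of the $M$ rows. Every pixel is counted at most twice, so

$$\|\hat x-x^*\|^2\ge\frac{Q^2M(M-1)}8\ge\frac{\delta^2s\,n}{256}=\frac{\delta^2}{512(J+1)}\cdot\frac n{\tau_K}.$$

*Proof of (ii).* On the inner square, both $x^k-x^*$ and $A^T(y^*-y^k)$ have the form $P(-1)^l+Q\cos\kappa(l-\frac12)$ with $|Q|\le\gamma$. By Lemma 4(iii), one of them has $|P|\ge\sqrt2\gamma$. Its absolute value is then at least $(\sqrt2-1)\gamma$ on $M^2\ge n/4$ pixels, and (ii) follows from (7).

*The checkerboard.* Take $\delta=0$. For periodic conditions and even $N$, the formulas (18)–(19) then hold on the whole grid for all $k$. Lemma 4(iii) and (7) bound the duality gap from below. Lemma 4(iv) shows that $y^k$ does not converge and that $\|x^k\|$ is of order $1/\tau_k$. Since $\|y_i^*\|=a<1$, (6) gives the same order for $f(x^k)-f(x^*)$. □

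**Corollary 1** *For the Zhu–Chan method (2)–(4) with the standard starting point, there are absolute constants $c,C>0$ such that*

$$\frac ck\ \le\ \sup_{N,\,g}\ \frac{\|x^k-x^*\|^2}{n\beta^2}\ \le\ \frac Ck\qquad\text{for all }k\ge1\text{ and }\beta>0.$$

*In particular, the method does not satisfy (5).*

*Proof.* Apply Theorems 1 and 4 with $\eta=1/2$ and $\tau_k=0.2+0.08k$. □

**Remark.** The stopping test is easily repaired. By (16), $D(\bar y^k)=\frac12\|g\|^2-\frac12\|x^k\|^2$. Hence the gap $f(x^k)-D(\bar y^k)$, computed with the averaged dual iterate, always tends to zero from the standard starting point.

### 4.2 Poisson noise

For positive data, the Poisson denoising model replaces the quadratic term in (1) by

$$f_0(x)=\sum_i\big(g_i\ln(g_i/x_i)+x_i-g_i\big).$$

In this subsection $f$ denotes the resulting objective. The explicit scheme of [4] combines (2) with

$$x^{k+1}=P_X\big(x^k-\theta_k(\nabla f_0(x^k)+A^Ty^{k+1})\big),\qquad X=[\min_ig_i,\ \max_ig_i]^n.\tag{20}$$

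**Theorem 5** *Let $N$ be even, let the boundary conditions be periodic, and let $2\sqrt2\beta<1$. Assume that the steplengths are positive, that $\tau_k$ is nondecreasing and unbounded, that $\tau_{k+1}/\tau_k\to1$, and that $\tau_k\theta_k\to\eta\in(3/8,\infty)$. Then there are positive data $g$ and a starting point in $X\times Y$ for which the dual iterates of (2), (20) do not converge, and $f(x^k)-f(x^*)\ge c/\tau_k$ for some $c>0$ and all large $k$.*

*Proof.* Let $\chi_i=(-1)^{i_1+i_2}$ and $\rho=8\eta$, and fix an intensity $I\ge16\sup_k\theta_k$. We shall choose first a large index $m$ and then a small $\varepsilon>0$. Put

$$y^*=\Big(\frac\beta{2\sqrt2}-\varepsilon\Big)A\chi,\qquad\omega=2\sqrt2\beta-8\varepsilon\in(\sqrt2\beta,1),\qquad g=I(1+\omega\chi).$$

Then $y^*\in Y$ and $A^Ty^*=\omega\chi$. At the constant image $I$ we have $\nabla f_0=-\omega\chi$. So this image is the solution $x^*$, and it lies in the interior of $X$.

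We look for iterates with $y^k=y^*+\varepsilon z_kA\chi$, and with $x^k=I+e_\pm^k$ on the pixels where $\chi=\pm1$. Put $v_k=\tau_k(e_+^k-e_-^k)/(2\varepsilon)$. Suppose that $z_k+v_k\ge-3$ and that $P_X$ is inactive. Then (13), with $p=A\chi$, gives $z_{k+1}=\min\{1,z_k+v_k\}$, and (20) gives

$$e_\pm^{k+1}=(1-\theta_kh_\pm^k)\,e_\pm^k\mp8\varepsilon\theta_kz_{k+1},\qquad h_\pm^k=\frac{1\pm\omega}{I+e_\pm^k}.\tag{21}$$

All the errors constructed below are $O(\varepsilon)$, uniformly in $k$. For small $\varepsilon$, therefore, $P_X$ is indeed inactive and $0<h_\pm^k\le4/I$.

*After the index $m$.* Start with $z_m=1$ and $e_\pm^m=\pm\varepsilon v_m/\tau_m$. Write $\bar e=(e_++e_-)/2$ and $\bar h=(h_++h_-)/2$. By (21),

$$|\bar e^{k+1}|\le(1-\theta_k\bar h^k)|\bar e^k|+\theta_k\bar h^k\,\varepsilon|v_k|/\tau_k.$$

As long as $|v_m|,\dots,|v_k|\le3\rho$, it follows that $|e_\pm^k|\le6\rho\varepsilon/\tau_m$. Subtracting the two equations (21) then gives

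$$v_{k+1}=v_k-\rho z_{k+1}+o(1)\qquad(m\to\infty),$$

uniformly in $k\ge m$ and in small $\varepsilon$.

Let $W=[-3-r,-3+r]$, with $r=(\rho-3)/(4\rho)$. If $m$ is large, three steps from $z_k=1$ and $v_k\in W$ follow the pattern (11). During these steps $|v|$ stays below $3\rho$ and away from zero, and

$$v_{k+3}+3=(1-\rho)(v_k+3)+o(1).$$

Since $\rho-1>2$, the two endpoints of $W$ are sent to opposite sides of $W$.

The iterates depend continuously on $v_m$. The intermediate value theorem therefore gives nested closed intervals $W=W_0\supset W_1\supset\cdots$ such that $v_m\mapsto v_{m+3j}$ maps $W_j$ onto $W$. Choose $v_m$ in their intersection. Then the pattern (11) continues forever.

*Before the index $m$.* Put $z_k=1$ for $k<m$, and solve (21) backwards. This is possible for small $\varepsilon$, because the map

$$e\mapsto e-\theta_k(1\pm\omega)e/(I+e)$$

fixes $0$ and has derivative at least $1/2$ on $|e|\le I/2$. The resulting errors are $O(\varepsilon)$, since $m$ is fixed.

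For large $m$ we have $v_m+8\tau_m\theta_{m-1}>0$, which gives $e_+^{m-1}>0>e_-^{m-1}$. These signs persist backwards. Thus $v_k>0$ for $k<m$, in agreement with $z_{k+1}=1$.

We have constructed an orbit in which both $z_k=1$ and $z_k\le-1$ occur infinitely often. Finally, the convexity of $f_0$ gives

$$f(x^k)-f(x^*)\ge\sum_i(\beta-\|y_i^*\|)\|A_ix^k\|=8n\varepsilon^2|v_k|/\tau_k.\qquad\square$$

**Remark.** The hypotheses hold for the values of $\beta$ and the steplengths used in [4, Tables 1–2] on the problems LCR-1, AIR and DR. For these, $\eta$ equals $5/12$, $1/2$ and $0.486$, respectively.

## 5 A reflected scheme

The failure of (5) comes from the way the projection acts, and it can be removed without changing the steplengths. Replace (2) by

$$y^{k+1}=2P_Y\Big(y^k+\frac{\tau_k}2Ax^k\Big)-y^k,\tag{22}$$

keep (3), and return

$$\hat x^{k+1}=\frac{(1-\theta_k)x^k+x^{k+1}}{2-\theta_k}.$$

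The steps (2) and (22) agree at every pixel where neither projection is active. Reflected steps are familiar from overrelaxed primal–dual methods [6,7]. The Lyapunov function below is a time-dependent version of the quadratic invariant of alternating gradient steps [2]; see also [14].

**Theorem 6** *With the steplengths (4), the scheme (22), (3) satisfies*

$$\|\hat x^k-x^*\|^2\le C\,\frac{\|x^0-x^*\|^2+\|y^0-y^*\|^2}{k^2}\qquad(k\ge1),$$

*where $C$ is an absolute constant. In particular, $\hat x^k$ satisfies (5) from the standard starting point.*

*Proof.* The vector $\tau_kAx^k-(y^{k+1}-y^k)$ is normal to $Y$ at $(y^k+y^{k+1})/2$, and $\tau_kAx^*$ is normal to $Y$ at $y^*$. By the monotonicity of the normal cone,

$$\|u^{k+1}\|^2-\|u^k\|^2\le\tau_k\langle e^k,A^Tu^{k+1}+A^Tu^k\rangle.$$

For $k\ge1$, define

$$F_k=\|u^k\|^2+\frac{\tau_{k-1}}{\theta_{k-1}}\langle e^{k-1},e^k\rangle.$$

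Eliminating $A^Tu^k$ and $A^Tu^{k+1}$ by (8) gives

$$F_{k+1}-F_k\le-\mu_k\|e^k\|^2-\nu_k\langle e^{k-1},e^k\rangle,$$

where

$$\mu_k=\tau_k\Big(1-\frac1{\theta_k}+\frac1{\theta_{k-1}}\Big),\qquad\nu_k=\tau_k-\frac{\tau_k-\tau_{k-1}}{\theta_{k-1}}.$$

For (4) we have $1/\theta_k=0.16k+2-4/(k+5)$. Hence

$$\mu_k=0.0672k+0.168+O(1/k),\qquad\nu_k=0.0672k+0.0528+O(1/k),$$

and $\mu_k-(\nu_k+\nu_{k+1})/2\to0.0816>0$. Since $-2\langle e^{k-1},e^k\rangle\le\|e^{k-1}\|^2+\|e^k\|^2$, the sequence

$$G_k=F_k+\frac{\nu_k}2\|e^{k-1}\|^2$$

is nonincreasing and dominates $F_k$ from some absolute index $k_1\ge2$ on.

Next, (8) and the polarization identity give

$$4(1-\theta_k)\langle e^k,e^{k+1}\rangle=(2-\theta_k)^2\|\hat x^{k+1}-x^*\|^2-\theta_k^2\|A^Tu^{k+1}\|^2.$$

For $k\ge2$ we have $\theta_k\le10/(k+15)$, which is the inequality $2\tau_k\theta_k\le1-\theta_k$. Together with $\|A\|^2\le8$ and $(2-\theta_k)^2\ge4(1-\theta_k)$, this yields

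$$2\tau_k^2\|\hat x^{k+1}-x^*\|^2\le\frac{\tau_k}{\theta_k}\|\hat x^{k+1}-x^*\|^2\le F_{k+1}\le G_{k_1}\qquad(k\ge k_1).$$

Each of the first $k_1$ steps fixes $(x^*,y^*)$ and is Lipschitz with an absolute constant. Therefore $G_{k_1}$ and the first $k_1$ squared errors are at most $C(\|e^0\|^2+\|u^0\|^2)$. □

## 6 Conclusions

With its published steplengths, the PDHG method for TV denoising has a worst-case mean square error of exact order $1/k$. This is the order given by the $\varepsilon$-subgradient argument, so no finer analysis can yield the uniform guarantee of accelerated methods. The convergence theorem of [4] also cannot be extended to the dual iterates. For almost every fixed image the squared error is nevertheless $O(1/k^2)$, and the reflected scheme attains this order uniformly.

Our lower bounds are worst-case statements in exact arithmetic. The cycle (10) is unstable, the contrast in Lemma 4 is finely tuned, and the constant in Theorem 4 is very small. The examples therefore do not conflict with the good performance reported on noisy images.

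Two questions are not settled here. We prove no lower bound for $\lim\tau_k\theta_k\le3/8$. With Neumann conditions and the standard starting point, our images grow with the number of iterations, and we do not know whether a single image can sustain the oscillation forever in that setting.
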